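# Learning Hierarchies of Exceptions: Lower Bounds for Every Background Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-monotonic logic program can be learned by covering the positive examples with a default rule, covering its exceptions with a second rule, and so on. We study this method when it builds a single hierarchy in which every rule is a least generalization. We prove lower bounds that hold for every background theory, however large or hard to compute. Over $n$ atoms, the method makes in the worst case $2^{\Omega(\sqrt n)}$ mistakes on definite programs with $\sqrt n$ clauses, $n^{\Omega(\log n)}$ on decision trees with $n$ leaves, and $2^{\Omega(n)}$ on threshold rules. These bounds are tight, the first up to logarithmic factors in the exponent. If the background theory is fixed before the accuracy is chosen, the method cannot PAC-learn any of these classes from polynomially many examples.

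We also show that the limitation disappears when each rule minimizes a suitable cost, still without seeing any example of the opposite sign. The method then PAC-learns every class on a finite domain, though not always efficiently, from a sample polynomial in the logarithms of the class size and the domain size. It learns Boolean halfspaces with polynomially many arithmetic operations.

## 1 Introduction

Negative examples can serve a rule learner in two ways. They can make a rule more specific, or they can be left covered and then learned as exceptions to the rule. Dimopoulos and Kakas [7] built their algorithm *NMLearn* on the second use. It calls a classical learner on the positive examples, then on the negative examples that the resulting rule covers, and continues alternately. They analysed the case where the classical learner returns a single minimal clause, that is, a least generalization [20]. They observed that the algorithm may then be forced to enumerate examples, and they left open how the two uses of negative information should be balanced.

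An example on which the algorithm fails says little about the method, because a richer background theory may remove the failure. Parity defeats conjunctions of literals, for instance, but is a single rule over linear equations. The basic question is therefore whether every learnable class can be learned by minimal rules and exceptions, given the right background knowledge.

In this paper we answer this question negatively for single hierarchies, at polynomial cost. For several central classes we also determine how well the best background theory can do. Over $n$ atoms, the least worst-case number of mistakes is as follows, where $\eta>0$ is any constant.

- For DNF formulas with $t\le n^{1/2-\eta}$ terms it is $n^{\Theta(t)}$.
- For DNF formulas with at least $\sqrt n/2$ and at most polynomially many terms it is $2^{\tilde\Theta(\sqrt n)}$.
- For functions of $t\le n^{1-\eta}$ atoms, and for decision trees with $2^t$ leaves, it is $n^{\Theta(t)}$.
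- For rules of the form "at least $h$ of these atoms hold" it is $2^{\Theta(n)}$.

The lower bounds for DNF already hold for definite programs. In each case the upper bound needs only conjunctions of clauses of a suitable width. Thus no invented predicates improve the exponent by more than a constant factor, or a polylogarithmic factor in the second case.

The underlying theorem concerns all single hierarchies over an intersection-closed language, however they are found. Using the negative examples to specialize the rules within that language is therefore no remedy. The theorem also bounds the error of approximate hierarchies, which gives the PAC lower bounds.

We then show that the obstacle is minimality under inclusion. Suppose the classical learner minimizes the number of individuals covered, with a penalty for the length of the rule. With a suitable language, *NMLearn* then PAC-learns every class on a finite domain, using the opposite examples only as exceptions. With minimum-volume ellipsoids it learns Boolean halfspaces efficiently.

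The closest earlier work besides [7] is that of Helmbold, Sloan and Warmuth [11]. They analysed nested differences of a given intersection-closed class, with bounds that are optimal or nearly optimal for that class. Here the target class is fixed and the intersection-closed class is free. The case of one rule is the closure algorithm of Natarajan [18]. A version of *NMLearn* with negation as failure appears in [24]. For linear separators, the corresponding question about arbitrary feature spaces was studied by Ben-David, Eiron and Simon [2]. Razborov and Sherstov [21] proved that DNF requires dimension $2^{\Omega(n^{1/3})}$ there. To our knowledge, no counterpart was known for hierarchies of unbounded depth over arbitrary intersection-closed classes.

Our proof is related to the product method for decision lists of rectangles [12, 19]. Such lists are hierarchies over a language with few generating sets, whereas we allow any language of small VC dimension. The local obstruction that we use is an induced matching. It is familiar from the study of support-rank [9] and of families of finite breadth [6]. That dense graphs can be decomposed into large induced matchings is due to Alon, Moitra and Sudakov [1].

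The cost used in our positive result resembles Muggleton's trade-off between size and generality for learning from positive data [16]. Goldberg [8] studies learners that process each class separately. In his setting one learner's output does not filter the other's examples, as it does here.

Section 2 introduces the languages and programs, and section 3 the algorithm. Section 4 proves the lower bounds and their tightness. Section 5 treats rules of least cost. Section 6 discusses the depth of hierarchies and the scope of the results.

## 2 Hierarchies of Exceptions in Logic Programming

Let $X$ be a finite non-empty set of individuals. A concept is a map $c:X\to\{0,1\}$. We identify the body of a rule with the set of individuals for which the background theory entails it.

Suppose, as in section 4 of [7], that every non-empty set of examples has a minimal clause. This is a clause that covers the examples and whose body implies that of every other clause covering them. Then $X$ is a body. So is every non-empty intersection of two bodies, since it equals the body of its own minimal clause. After adding the empty body we obtain the following notion.

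**Definition 1.** *(Closure language)* A *closure language* is a family $\mathcal L$ of subsets of $X$ that contains $\emptyset$ and $X$ and is closed under intersection. We write $\mathrm{cl}(E)$ for the least member of $\mathcal L$ containing $E$. A set $I$ is *independent* if $x\notin\mathrm{cl}(I\setminus\{x\})$ for every $x\in I$. The *dimension* of $\mathcal L$ is the largest size of an independent set. □

The dimension is at least one and equals the VC dimension. Indeed, a shattered set is independent, and intersections of the sets $\mathrm{cl}(I\setminus\{x\})$ cut out every proper subset of an independent set $I$. Restricting a closure language to a non-empty subset of $X$ gives a closure language of no larger dimension.

Examples include conjunctions of literals, boxes, cosets of subgroups, and solution sets of systems of polynomial equations of bounded degree over any field. Each may be applied after an arbitrary transformation of the individuals. We put no restriction on the number of bodies or on the cost of evaluating them.

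**Definition 2.** *(Hierarchy)* A *hierarchy* consists of rules with bodies $H_1\supseteq\dots\supseteq H_r$, in increasing order of priority, and a set of ground facts of highest priority. Each rule and each fact assigns a label. An individual receives the label of its fact if it has one. Otherwise it receives the label of the last rule that covers it, or $0$ if there is none. The *size* of the hierarchy is the number of rules plus the number of facts. It is *over* $\mathcal L$ if all its bodies belong to $\mathcal L$. □

Rules with label $0$ have the explicit negation of the concept in the head. Apart from the facts, which represent enumerated exceptions, this is the single hierarchy language bias of [7].

## 3 Description of the Algorithm

Let *Gen* be a classical learner that receives a non-empty set $E$ and returns one body containing $E$. It receives no examples of the opposite sign. On positive examples $P$ and negative examples $N$, the algorithm of [7] takes the following form.

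```
Algorithm NMLearn(P, N)
begin
  E_0 := N;  E_1 := P;  H_0 := X;  j := 1;
  while E_j is not empty do
    H_j := H_{j-1} ∩ Gen(E_j), with label j mod 2;
    E_{j+1} := E_{j-1} ∩ H_j;
    if j ≥ 2 and E_{j+1} = E_{j-1}
      then discard H_j, enumerate E_j as facts and stop;
    j := j + 1
end
```

We write $\mathit{NMLearn}_{\mathcal L}$ when $\mathit{Gen}=\mathrm{cl}$. In that case $H_j=\mathrm{cl}(E_j)$, and the output is a hierarchy over $\mathcal L$.

*Example 1.* Let $P=\{01,10\}$ and $N=\{00,11\}$. If bodies are conjunctions of literals, both sets have the whole square as their closure, and the algorithm enumerates $N$. If bodies are affine subspaces over $\mathbb F_2$, one rule suffices. A lower bound for the method must exclude every change of language of this kind. □

**Proposition 3.** *For any Gen, the output of NMLearn on $M$ examples is consistent with them and has size at most $M$.*

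*Proof.* By induction, $E_j$ consists of the examples of label $j\bmod 2$ that lie in $H_{j-1}$. Let $r$ be the number of rules kept. An example in exactly $i$ bodies whose label differs from $i\bmod 2$ belongs to $E_{i+1}$. For $i<r$ this is impossible, since $E_{i+1}\subseteq H_{i+1}$. For $i=r$ the example is enumerated.

If $r=0$ the output is empty. Otherwise $|E_1|+|E_2|\le M$, and each further rule that is kept decreases $|E_j|+|E_{j+1}|$. Hence $|E_r|+|E_{r+1}|\le M-r+1$. As $E_r\neq\emptyset$, we get $r+|E_{r+1}|\le M$. □

We measure the cost of learning in the two usual ways [15, 4].

**Definition 4.** On a stream of examples of a target concept, the algorithm makes a *mistake* when the hypothesis computed from the preceding examples misclassifies the next one. Its *mistake bound* on a class is the largest number of mistakes over all targets in the class and all streams.

Let $A,\gamma\ge1$. The algorithm *learns the class at rate* $(A,\gamma)$ if for every $\varepsilon\in(0,1/2]$ there is a sample size at most $(A/\varepsilon)^\gamma$ at which, for every target and every distribution, its expected error is less than $\varepsilon$. □

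Every mistake forces a change of hypothesis, so the first measure also bounds from below the cost of identification in the limit. PAC learning with a polynomial sample implies learning at a rate with $\gamma$ constant and $A$ polynomial in the size parameters. Note that the language is the same for all $\varepsilon$.

## 4 Properties of the Algorithm with Minimal Rules

We first isolate a property of a class that makes no reference to any language. Let $C$ be a finite family of concepts on $X$. The *label* of a pair $(x,c)$ is $c(x)$. The *density* of $W\subseteq X\times C$ is $\mu(W)=|W|/(|X||C|)$.

**Definition 5.** An *exception pattern* of size $m$ is a set of pairs $(x_1,c_1),\dots,(x_m,c_m)$ such that, for some label $b$,
$$c_i(x_i)=b\quad\text{and}\quad c_i(x_j)=1-b\qquad\text{for all } i\neq j .$$
The family $C$ is *$L$-rich* if every $W\subseteq X\times C$ contains an exception pattern of size at least $L\mu(W)-1$. □

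Thus $x_i$ is the only exception to $c_i$ among $x_1,\dots,x_m$. The individuals of a pattern are distinct, and a subset of a pattern is a pattern.

**Theorem 6.** *Let $C$ be $L$-rich, let $\mathcal L$ be a closure language of dimension at most $k$, and let $M\ge0$ be an integer with*
$$544\,k^3(M+1)\le L .$$
*Then there are a concept $c\in C$ and a distribution on $X$ under which every hierarchy over $\mathcal L$ of size at most $M$ has error at least $1/(512k^3)$.*

*Proof.* We may take $k$ to be an integer. We define a distribution $D_c$ for each $c\in C$. We then show that, for any hierarchies $h_c$ over $\mathcal L$ of size at most $M$,
$$\frac1{|C|}\sum_{c\in C}D_c(h_c\ne c)\ \ge\ \frac1{512k^3}. \tag{1}$$
The theorem follows by taking each $h_c$ to have least error.

*Layers.* We peel $X$ as one peels a point set into convex layers. Put $Y_1=X$. While $Y_i\ne\emptyset$, choose an inclusion-minimal $Z_i\subseteq Y_i$ with $Y_i\subseteq\mathrm{cl}(Z_i)$, and put $Y_{i+1}=Y_i\setminus Z_i$. Each layer $Z_i$ is non-empty, and it is independent by minimality. So $|Z_i|\le k$. By construction,

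$$\text{a member of }\mathcal L\text{ that contains a layer contains all later layers.} \tag{2}$$

*Slabs.* Richness applied to $X\times C$ gives $|X|\ge L-1$. Hence $s=|X|/(4(M+1))$ is at least $k$. Group consecutive layers into slabs $B_1,\dots,B_T$, closing a slab as soon as it has at least $s$ individuals. The last slab may be smaller. Every slab has fewer than $s+k\le2s$ individuals, and $T\le4(M+1)$.

*The distributions.* Put $m=16k^2$. For each slab $B$, remove disjoint exception patterns of size $m$ from $B\times C$ for as long as possible. We call these the *chosen* patterns. By richness, what remains of $B\times C$ has density less than $(m+1)/L$. The pairs in no chosen pattern therefore have density at most
$$\frac{T(m+1)}L\le\frac{4(M+1)\cdot17k^2}{544k^3(M+1)}=\frac1{8k}. \tag{3}$$

To sample from $D_c$, draw $x$ uniformly from $X$ and toss a fair coin. If the coin shows heads and $(x,c)$ lies in a chosen pattern, output a uniformly random individual of that pattern. Otherwise output $x$.

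*Good slabs.* Fix $c$. Let $h_c$ have bodies $H_1\supseteq\dots\supseteq H_r$ and $f$ facts, and put $H_0=X$ and $H_{r+1}=\emptyset$. Let $j(a)\in\{1,\dots,r+1\}$ be the least $j$ with $B_a\not\subseteq H_j$. By (2), $j(a)$ is non-decreasing in $a$.

Call $B_a$ *good for $c$* if $a<T$, $j(a+1)=j(a)$, and no individual of $B_a$ has a fact in $h_c$. At most $1+r+f\le M+1$ slabs are not good. Together they contain at most $2s(M+1)=|X|/2$ individuals.

For a good slab $B=B_a$, write $H(c,B)=H_{j(a)}$. This member of $\mathcal L$ does not contain $B_{a+1}$. By (2) it misses an individual in every layer of $B$, so
$$|B\setminus H(c,B)|\ge|B|/k .$$
Moreover $B\setminus H(c,B)$ lies in $H_{j(a)-1}\setminus H_{j(a)}$ and has no facts. Therefore
$$h_c\text{ is constant on }B\setminus H(c,B). \tag{4}$$

*Counting errors.* Let $W$ be the set of pairs $(x,c)$ such that $x\in B\setminus H(c,B)$ for a slab $B$ that is good for $c$. We have shown that $\mu(W)\ge1/(2k)$. If the pairs of $W$ with $h_c(x)\neq c(x)$ have density at least $1/(4k)$, then the outcome tails alone gives average error at least $1/(8k)$, and (1) holds.

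Assume otherwise. Let $W'$ consist of the pairs of $W$ that satisfy $h_c(x)=c(x)$ and lie in a chosen pattern. By (3), $\mu(W')\ge1/(8k)$.

Consider a chosen pattern $(x_i,c_i)_{i\le m}$ with label $b$ in a slab $B$. Let $I$ be the set of indices of its pairs in $W'$. Call an ordered pair $(i,j)$ of distinct indices in $I$ a *clash* if $x_j\notin H(c_i,B)$. For a clash, (4) gives
$$h_{c_i}(x_j)=h_{c_i}(x_i)=b\ne c_i(x_j),$$
so $h_{c_i}$ errs on $x_j$.

Every set $J\subseteq I$ of $k+1$ indices contains a clash. Otherwise, for each $i\in J$, the body $H(c_i,B)$ would exclude $x_i$ and contain all other $x_j$ with $j\in J$. These $k+1$ individuals would be independent. By repeatedly finding a clash and deleting one of its indices, we obtain at least $|I|-k$ clashes in the pattern.

There are at most $|X||C|/m$ chosen patterns. The total number of clashes is thus at least
$$|X||C|\Big(\frac1{8k}-\frac km\Big)=\frac{|X||C|}{16k}.$$
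A clash $(i,j)$ corresponds to the following outcome in sampling from $D_{c_i}$: draw $x_i$, toss heads, and select $x_j$. This outcome has probability $1/(2m|X|)$ and produces an error. Distinct clashes give distinct outcomes. The average error is therefore at least $1/(32km)=1/(512k^3)$. □

The theorem assumes a bound on the dimension. For the algorithm no such assumption is needed, because a language of large dimension already makes it slow on positive examples.

**Corollary 7.** *Let a class contain the constant concept $1$, and let it contain a family that is $L$-rich on some subset of the domain. For every closure language $\mathcal L$:*

*(i) the mistake bound of $\mathit{NMLearn}_{\mathcal L}$ on the class exceeds $(L/1088)^{1/4}$;*

*(ii) if $\mathit{NMLearn}_{\mathcal L}$ learns the class at rate $(A,\gamma)$, then $2A>L^{1/(32\gamma^2)}$.*

*Proof.* Let $k$ be the dimension of $\mathcal L$ and let $I$ be an independent set of size $k$. On the constant target $1$, the algorithm returns the closure of the examples. If these lie in $I$, it misclassifies every unseen member of $I$. We apply Theorem 6 to the restriction of $\mathcal L$ to the given subset.

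(i) Let $M$ be the mistake bound. Presenting $I$ shows that $k\le M$. For any target, keep presenting an individual on which the current hypothesis errs. After at most $M$ examples the hypothesis is exact, and it has size at most $M$ by Proposition 3. Theorem 6 gives $L<544k^3(M+1)\le1088M^4$.

(ii) Put $K=2A\ge2$. Under the uniform distribution on $I$, a sample of size $M$ leaves error at least $1-M/k$. Taking $\varepsilon=1/2$ gives $k<2K^\gamma\le K^{2\gamma}$.

Now take $\varepsilon=1/(512k^3)$. The corresponding sample size satisfies $M\le(256Kk^3)^\gamma\le K^{15\gamma^2}$. Every output has size at most $M$, and the expected error is less than $\varepsilon$. Theorem 6 gives
$$L<544k^3(M+1)\le1088\,K^{6\gamma+15\gamma^2}\le K^{32\gamma^2}. \qquad\Box$$

We next show that familiar classes are rich. Two pairs $(x,c)$ and $(x',c')$ with the same label $b$ *conflict* if $c(x')=b$ or $c'(x)=b$. In particular, every pair conflicts with itself.

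**Lemma 8.** *Suppose that $X\times C$, apart from a set of density at most $1/L$, is partitioned into groups of constant label. Suppose that each member of a group $G$ conflicts with at most $|G|/L$ members of $G$. Then $C$ is $L$-rich.*

*Proof.* Let $\mu(W)>1/L$, the other case being trivial. Some group $G$ contains at least $(\mu(W)-1/L)|G|$ pairs of $W$. Repeatedly select one of these pairs and delete all that conflict with it. At least $L\mu(W)-1$ pairs are selected, and they form an exception pattern. □

The constructions below use a balanced version of the pointer gadget of communication complexity, as in the pattern matrix method [23].

**Proposition 9.** *Each of the following classes on $\{0,1\}^n$ contains a family that is $L$-rich on a subset of the domain.*

*(i) Monotone DNF formulas with $t\le\sqrt n/2$ terms, for $L=\max\{2,\sqrt n/(2t)\}^t$.*

*(ii) Majorities of $t$ atoms, with $t\le n/2$ odd, for $L=(n/(8t))^{t/2}$.*

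*Proof.* Take disjoint *cells* of $2v$ atoms each. Let $X$ consist of the assignments with exactly $v$ true atoms in each cell and all remaining atoms false. A concept chooses one atom in every cell and applies a fixed Boolean function to the chosen atoms.

Within one cell, a pair $(x,c)$ specifies a balanced string $u$ and a position $p$. We call $(u,p)$ its *state* in that cell, and $u_p$ the *value* of the state. For a uniformly random pair, the values of the cells are independent fair bits.

To a state $(u,p)$ of value $b$ associate the set
$$V=\{p\}\cup\{i:u_i=1-b\},$$
which has $v+1$ elements. For each $p'\in V$ there is exactly one state with value $b$, set $V$ and position $p'$: its string equals $1-b$ precisely on $V\setminus\{p'\}$. Arrange these $v+1$ states in a fixed cycle. The cycles partition the states, and
$$u_{p'}=1-b\quad\text{for distinct states }(u,p),(u',p')\text{ of a cycle of value }b. \tag{5}$$

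(i) Put $v=\lfloor\sqrt n/(2t)\rfloor\ge1$. Use $t$ blocks of $2vt$ cells, which requires $4v^2t^2\le n$ atoms. A concept has one term for each block, namely the conjunction of the chosen atoms in that block. The pairs of label $1$ have density at most
$$t\,2^{-2vt}\le2^{-vt}\le(v+1)^{-t}.$$

In a pair of label $0$, every block has a cell of value $0$. Let $(z_1,\dots,z_t)\in\mathbb Z_{v+1}^t$ act on such a pair by advancing every state of value $0$ in block $a$ by $z_a$ steps along its cycle. The action preserves all values and is free. Its orbits, of size $(v+1)^t$, are our groups.

Two distinct members $(x,c)$ and $(x',c')$ of an orbit differ by a non-zero shift in some block. In that block, the atoms chosen by $c$ are all true in $x'$. This follows from (5) for the cells of value $0$, and the other cells are unchanged. Hence $c(x')=1$, and likewise $c'(x)=1$. So a pair conflicts only with itself within its orbit. Lemma 8 applies with $(v+1)^t$, which is at least the stated $L$.

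(ii) Put $v=\lfloor n/(2t)\rfloor\ge1$, use $t$ cells, and take the majority function. For a pair of label $b$, let $S$ be the set of cells of value $b$. Its group is obtained by replacing the states in $S$, independently, by arbitrary states of their cycles. These groups partition $X\times C$.

Let $(x,c)$ and $(x',c')$ lie in one group. By (5), the atom chosen by $c$ has value $b$ in $x'$ exactly in those cells of $S$ where the two states coincide. The same holds with the pairs exchanged. A conflict therefore requires coincidence in more than $t/2$ cells of $S$. By a union bound over sets of cells, this happens for at most a fraction $2^t(v+1)^{-t/2}$ of the group. Lemma 8 applies with $((v+1)/4)^{t/2}$, which is at least the stated $L$. □

The matching upper bounds use a standard argument [11, 22], which we include for completeness. A *decision list of width $w$* is a sequence of labelled terms with at most $w$ literals each, the last term being empty. The first satisfied term gives the label. Let $\mathcal L_w$ consist of the conjunctions of clauses with at most $w$ literals on distinct atoms. The number of such clauses, including the empty one, is
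$$Q\le\min\{3^n,(2n+1)^w\}.$$

**Proposition 10.** *On decision lists of width $w$, $\mathit{NMLearn}_{\mathcal L_w}$ has mistake bound at most $Q^2$, and it learns at rate $(O(Q),2)$.*

*Proof.* Suppose $E_j$ and $E_{j+1}$ are non-empty. Take the first term of the target list that is satisfied somewhere in their union. The examples of the union that satisfy it all have the same label. Its negation is therefore a clause that holds throughout exactly one of the two sets. So their closures differ, and $H_{j+1}\subsetneq H_j$. In particular $E_j\not\subseteq H_{j+1}$, and enumeration never occurs.

Let $K_j$ be the set of clauses true throughout $H_j$, where $H_j=\emptyset$ beyond the last rule. These sets increase strictly until they contain all clauses. Thus there are at most $Q$ rules. By induction on $j$, adding examples can only enlarge $E_j$ and $H_j$. Each mistake changes the hypothesis, and so removes a clause from one of $K_1,\dots,K_Q$. This can happen at most $Q^2$ times.

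Finally, a hypothesis is determined by the level at which each clause enters, so there are at most $(Q+1)^Q$ hypotheses. A consistent learner with a finite hypothesis set $\mathcal H$ has error at most $\varepsilon$, with probability at least $1-\delta$, after $(\ln|\mathcal H|+\ln(1/\delta))/\varepsilon$ examples [4]. This gives the rate. □

For a class $\mathcal C$ on $\{0,1\}^n$, let $\mathrm{mist}(\mathcal C)$ be the minimum, over all closure languages $\mathcal L$, of the mistake bound of $\mathit{NMLearn}_{\mathcal L}$.

**Theorem 11.** *Fix $\eta\in(0,1/2)$ and $a\ge1$. For all sufficiently large $n$ the following hold, with constants depending only on $\eta$ and $a$.*

*(i) For DNF formulas with at most $t$ terms, where $1\le t\le n^{1/2-\eta}$, we have $\mathrm{mist}=n^{\Theta(t)}$.*

*(ii) For DNF formulas with at most $t$ terms, where $\sqrt n/2\le t\le n^a$, we have*
$$2^{\Omega(\sqrt n)}\le\mathrm{mist}\le2^{O(\sqrt n\log^2n)}.$$

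*(iii) For functions of at most $t$ atoms, and for decision trees with at most $2^t$ leaves, where $1\le t\le n^{1-\eta}$, we have $\mathrm{mist}=n^{\Theta(t)}$.*

*(iv) For the concepts "at least $h$ of the atoms in $S$ hold", with $h\geq 0$ and $S$ arbitrary, we have $\mathrm{mist}=2^{\Theta(n)}$.*

*Parts (i) and (ii) also hold for monotone formulas, that is, for definite programs, with empty bodies allowed. For each fixed $\gamma\ge2$, the same bounds hold for the least $A$ such that some $\mathit{NMLearn}_{\mathcal L}$ learns at rate $(A,\gamma)$. The constants then also depend on $\gamma$.*

*Proof.* Each class contains the constant concept $1$. The lower bounds follow from Corollary 7 and Proposition 9.

- For (i), use $L\ge(n^\eta/2)^t$.
- For (ii), use $\lfloor\sqrt n/2\rfloor$ terms, which gives $L\ge2^{\lfloor\sqrt n/2\rfloor}$.
- For (iii), use majorities of $t'$ atoms, where $t'$ is the largest odd integer not exceeding $t$. They belong to both classes and give $L\ge(n^\eta/8)^{t/4}$.
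- For (iv), use majorities of $t'$ atoms, where $t'$ is the largest odd integer not exceeding $n/32$. Then $L\ge2^{t'}$.

The upper bounds follow from Proposition 10. The negation of a $t$-term DNF is a DNF with terms of at most $t$ literals, so width $t$ suffices in (i). Bshouty [5] proved that every $t$-term DNF is a decision list of width $O(\sqrt{n\log n\log t})$, which gives (ii). A decision tree with at most $2^t$ leaves is a decision list of width $t$ [3], which gives (iii). For (iv), take $w=n$. □

By comparison, the halving algorithm makes at most $\log_2|\mathcal C|$ mistakes on any finite class [15]. This is polynomial in $n$ for the classes in (i), (ii) and (iv), and for those in (iii) when $t=O(\log n)$.

## 5 Properties of the Algorithm with Cheapest Rules

A minimal rule must be contained in every other rule that covers its examples. We now ask only that it be about as cheap as every such rule. The algorithm is unchanged, and *Gen* still sees examples of one sign only.

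**Definition 12.** Let each available body have a cost of at least $1$, and let some body cover $X$ at cost at most $\Lambda$. Write $\mathrm{opt}(E)$ for the infimum of the costs of the bodies covering $E$. The learner *Gen* is *$\alpha$-cheap* if it covers each non-empty $E$ at cost at most $\alpha\,\mathrm{opt}(E)$.

A concept $c$ is *$\theta$-split* if for every body $R$ there is a label $b$ such that $\{x\in R:c(x)=b\}$ is empty or is covered by a body of cost at most $\theta\,\mathrm{cost}(R)$. □

**Proposition 13.** *If Gen is $\alpha$-cheap, the target is $\theta$-split and $\alpha\theta<1$, then NMLearn never enumerates. It produces at most $1+\ln\Lambda/\ln(1/(\alpha\theta))$ rules.*

*Proof.* Let $R=\mathit{Gen}(E_j)$, and let $b$ be the label given for $R$ by Definition 12. If $b$ were the label of $E_j$, then
$$\mathrm{opt}(E_j)\le\theta\,\mathrm{cost}(R)\le\alpha\theta\,\mathrm{opt}(E_j),$$
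which is impossible. So $b$ is the label of $E_{j+1}\subseteq R$. Whenever $E_{j+1}$ is non-empty, we obtain
$$\mathrm{opt}(E_{j+1})\le\alpha\theta\,\mathrm{opt}(E_j).$$
This excludes $E_{j+1}=E_{j-1}$ for $j\ge2$. If there are $r\ge1$ rules, it also gives $1\le\mathrm{opt}(E_r)\le(\alpha\theta)^{r-1}\Lambda$. □

**Theorem 14.** *Let $\mathcal C$ be any non-empty class on a domain with $|X|\le2^n$, where $n\ge1$. Take as bodies the satisfiable conjunctions of concepts of $\mathcal C$ and their negations. Give a body $R$ with $\ell$ literals the cost $|R|(3/2)^\ell$, and let Gen return a cheapest body covering its input.*

*Then for every target in $\mathcal C$, NMLearn produces at most $4n$ rules and no facts. Under every distribution it has error at most $\varepsilon$, with probability at least $1-\delta$, after*
$$O\!\left(\frac{n^2\log(|\mathcal C|+1)+\log(1/\delta)}{\varepsilon}\right)$$
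*examples.*

*Proof.* For a body $R$ and a target $c$, one of $R\wedge c$ and $R\wedge\neg c$ covers at most $|R|/2$ individuals. So $c$ is $3/4$-split. The empty conjunction gives $\Lambda=2^n$. By Proposition 13, the number of rules is at most $1+n/\log_2(4/3)\le4n$.

Every body returned by *Gen* costs at most $2^n$, and hence has at most $2n$ literals. There are thus at most $(4n+1)(2|\mathcal C|+1)^{8n^2}$ possible outputs. The claim follows from consistency and the bound for finite hypothesis sets used in Proposition 10. □

This learner need not be efficient. For halfspaces there is an efficient one, obtained by running the volume argument of the ellipsoid method in the space of examples.

**Theorem 15.** *There is a learner Gen, seeing only the examples it must cover, with which NMLearn PAC-learns halfspaces on $\{0,1\}^n$. It produces $O(n^3\log n)$ rules and no facts. The numbers of examples and of arithmetic operations are polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

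*Proof.* We use three published facts.

- Every Boolean halfspace can be written as $a\cdot x>\tau$, with $\tau\in\mathbb Z+\frac12$ and integers $|a_i|\le U$, for an explicit $U=2^{O(n\log n)}$ [17].
- The half of an ellipsoid $F\subseteq\mathbb R^n$ cut off by a hyperplane through its centre lies in an ellipsoid of volume at most $e^{-1/(2n+2)}\mathrm{vol}(F)$ [10].
- For a finite point set of full affine dimension, an enclosing ellipsoid of volume within a factor $1+\xi$ of the minimum can be computed with a number of arithmetic operations polynomial in the number of points and $\log(1/\xi)$ [13].

Put $\rho=1/(4U)$, and let $\Delta$ be the convex hull of the vectors $\pm\rho e_i$. For $x\in\{0,1\}^n$, the set $x+\Delta$ lies on the same side of the target hyperplane as $x$. To an ellipsoid $F$ associate the body
$$\{x\in\{0,1\}^n:x+\Delta\subseteq F\},$$
provided it is non-empty, with cost $\mathrm{vol}(F)/\mathrm{vol}(\Delta)\ge1$. The ball of radius $2\sqrt n$ about the origin covers the whole domain. Since $\mathrm{vol}(\Delta)=(2\rho)^n/n!$, we may take $\ln\Lambda=O(n^2\log n)$.

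Given $F$, choose a closed side of the target hyperplane whose interior does not contain the centre of $F$. For every individual $x$ of the body on that side, $x+\Delta$ lies in one fixed half of $F$. Thus the target is $\theta$-split with $\theta=e^{-1/(2n+2)}$.

Let *Gen* enclose the points $x\pm\rho e_i$, for $x\in E$ and $i\le n$, with $\xi=1/(4n+4)$. It is $(1+\xi)$-cheap, and $(1+\xi)\theta\le e^{-1/(4n+4)}$. Proposition 13 gives $O(n^3\log n)$ rules and no facts.

Each body returned by *Gen* is a conjunction of $2n$ quadratic inequalities. Every output is therefore a fixed Boolean combination of polynomially many halfspaces in $O(n^2)$ dimensions. Such combinations have polynomial VC dimension, so consistency gives PAC learning from polynomially many examples [4]. □

Klivans and Servedio [14] proved that every $t$-term DNF, for $t\ge2$, is the sign of a polynomial of degree $O(n^{1/3}\log t)$. Apply Theorem 15 with the monomials of that degree as background predicates. Then *NMLearn* PAC-learns polynomial-size DNF with $2^{O(n^{1/3}\log^2n)}$ operations, times a polynomial in $1/\varepsilon$ and $\log(1/\delta)$. This is below the $2^{\Omega(\sqrt n)}$ lower bound that Theorem 11 gives for minimal rules over any background theory.

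## 6 Further Discussion

One might suspect that Theorem 6 holds because deep hierarchies add little to shallow ones. In fact a single further level can be worth an exponential factor in the dimension.

*Example 2.* Let $X=\{1,\dots,q\}^d$ with $q\ge2$. For $u\in X$, let $c_u(x)$ be the parity of the length of the longest common prefix of $x$ and $u$. The sets of words with a given prefix, together with $\emptyset$, form a closure language of dimension at most two. Over it, each $c_u$ is a hierarchy of $d$ rules. □

**Proposition 16.** *Over any closure language of dimension less than $q$, some concept of Example 2 cannot be represented without facts by fewer than $d$ rules.*

*Proof.* We choose $u$ letter by letter. Let $X_j$ be the set of words beginning with $u_1\cdots u_j$. Choose a minimal $Z_j\subseteq X_j$ with $X_j\subseteq\mathrm{cl}(Z_j)$. Since $|Z_j|<q$, for $j<d$ we can choose $u_{j+1}$ so that $X_{j+1}$ misses $Z_j$. Then $c_u$ equals $j\bmod2$ on $Z_j$, for $0\le j\le d$.

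In a hierarchy for $c_u$, let $\lambda(x)$ be the number of bodies containing $x$, and let $\lambda_j$ be its minimum on $X_j$. A body that contains $Z_j$ contains $X_j$, so this minimum is attained on $Z_j$. Clearly $\lambda_j\le\lambda_{j+1}$. Equality is impossible, since $\lambda(x)$ determines the label of $x$. Hence $\lambda_d\ge d$. □

Theorem 6 also applies when the bodies come from several closure languages, for example one for each sign. If $p$ languages have dimension at most $k$, the language generated by their intersections has dimension at most $pk$. To see this, take an independent set $I$. Assign each $x\in I$ to one of the $p$ languages that has a body containing $I\setminus\{x\}$ but not $x$. The elements assigned to each language are independent in it.

The restriction to a single hierarchy is essential. A definite program with $t$ clauses is a union of $t$ hierarchies of one rule each. Our results thus give a general reason for the covering strategy suggested in section 5 of [7]. For the classes of Theorem 11, no background theory lets one hierarchy of minimal rules do the work at polynomial cost, whenever the stated bound is superpolynomial.

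Finally, the hard distribution in Theorem 6 depends on the language, and the error that it forces is inverse polynomial in the dimension. This suffices to exclude polynomial PAC learning with a fixed background theory. It does not exclude a background theory designed for one prescribed accuracy.

## 7 Conclusions and Further Work

We have studied how far learning can go when opposite examples are used only as exceptions in a single hierarchy. With minimal rules, (i) no background theory yields polynomial learning of definite programs, decision trees or threshold rules, and (ii) conjunctions of clauses already give the best possible exponents, up to the factors stated in Theorem 11. With cheapest rules, (iii) the same algorithm learns every class on a finite domain from a polynomial sample in the sense of Theorem 14, and it learns Boolean halfspaces efficiently.

Several questions remain. One is whether minimal rules can reach a prescribed constant error on these classes when the background theory may depend on that error. Another is whether cheapest rules can also achieve polynomial mistake bounds, which would matter for incremental learning. A third is to find comparable limits for specific efficient covering strategies that build several hierarchies.
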